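\documentclass[11pt]{article}
\usepackage{lmodern,fullpage,amsmath,amssymb,amsthm,bm}
\usepackage{algorithm,algorithmic}
\usepackage[round]{natbib}
\usepackage[colorlinks,linkcolor=red,citecolor=blue]{hyperref}
\numberwithin{equation}{section}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}

\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\diag}{\mathrm{diag}}
\newcommand{\tr}{\mathrm{tr}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\argmin}{\mathop{\mathrm{argmin}}}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\dotprod}[1]{\langle #1\rangle}

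\begin{document}
\title{The Sample Complexity of Diagonal Estimation\\ from Gaussian Quadratic Forms}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
How well can the diagonal of a $d\times d$ matrix $A$ be estimated from the values $u^\top Au$ at $N$ independent Gaussian vectors, if these values may be processed in any way?
For positive semi-definite matrices, existing guarantees need order $d^2$ samples for a small constant relative error, which is enough to recover the whole matrix.
We prove that the sample complexity of norm-wise relative error $\varepsilon$ is $\Theta(\min\{d^{3/2}/\varepsilon,\,d^2\})$.
A polynomial-time estimator attains this bound, while every linear estimator needs $\Omega(d^2)$ samples.
We also give element-wise upper and lower bounds for every spectral decay profile. They show that the optimal error is $N^{-1/2}$ times the Frobenius norm that remains after removing the top $\Theta(N/d)$ eigenvalues.
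The lower bounds hold for noiseless data and unlimited computation.
\end{abstract}

\section{Introduction}

Gaussian quadratic forms of an unknown matrix are a common kind of data.
A zeroth-order optimizer probes its objective along Gaussian directions, and the second differences along these directions approximate quadratic forms of the Hessian \citep{ye2025,qiu2026}.
Covariance sketching records such forms of a covariance matrix \citep{chen2015,cai2015}.
In the first case the diagonal is a preconditioner, and in the second it is the vector of variances.

The data in these problems are
\begin{equation}\label{eq:data}
\cD=\big(u^{(j)},y_j\big)_{j=1}^N,\qquad y_j=[u^{(j)}]^\top A\,u^{(j)},\qquad u^{(j)}\sim\cN(0,I_d)\ \text{independent}.
\end{equation}
\citet{ye2025} estimate $\diag(A)$ from $\cD$ by the average
\begin{equation}\label{eq:yc}
\frac1{2N}\sum_{j=1}^N y_j\big(u^{(j)}\odot u^{(j)}-\bm 1\big),
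\end{equation}
where $\odot$ is the entrywise product, and they compute its variance exactly.
On positive semi-definite (PSD) matrices, their sample size for the guarantee
\begin{equation}\label{eq:rel}
\norm{g-\diag(A)}\le\varepsilon\,\norm{\diag(A)}
\end{equation}
is of order $d^2/\varepsilon^2$ in the worst case. Yet $d(d+1)/2$ samples determine a symmetric matrix completely.

In this paper, we ask whether this cost is due to the estimator or to the data. \emph{Do Gaussian quadratic forms reveal the diagonal before they reveal the whole matrix, and if so, how much earlier?}
The question concerns directions that are given to us. A user who can choose them reads off the diagonal with the $d$ coordinate vectors.
We show that for Gaussian directions the threshold is $d^{3/2}$.

\subsection{Literature Review}

Diagonal estimation from matrix-vector products goes back to \citet{bekas2007}.
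Hutch++ \citep{meyer2021} reduces the variance of trace estimation by first subtracting a low-rank approximation, and Diag++ \citep{baston2022} does the same for the diagonal.
For quadratic forms, \citet{wimmer2014} prove lower bounds on trace estimation.
The work closest to ours is \citet{ye2025}, which analyzes Eq.~\eqref{eq:yc} and its median version.
\citet{qiu2026} improve averages of this type by subtracting a baseline. Their Hessian estimator is linear in the responses, so Proposition~\ref{prop:linear} below applies to it.

\citet{chen2015} and \citet{cai2015} recover approximately low-rank matrices from the data \eqref{eq:data} by convex programming.
For a general PSD matrix this gives Frobenius error $O(\tr(A)\sqrt{d/N})$, which again guarantees Eq.~\eqref{eq:rel} only at $N\asymp d^2/\varepsilon^2$.
Our estimator combines known ideas. It takes the pairing of samples and the convex fit from these two papers. It then applies the residual correction of Hutch++, which is known in statistics as debiasing \citep{zhang2014,cai2016}.

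The main work of this paper lies in the lower bounds.
\citet{mondelli2019} use the second moment method to locate the weak recovery threshold at rank one.
\citet{xu2025} find the limiting Bayes error for the whole matrix when the rank is proportional to $d$ and $N$ is proportional to $d^2$.
These results do not bound the error of the diagonal, which has only $d$ of the entries, and our hard instances for Eq.~\eqref{eq:rel} have rank about $\sqrt d/\varepsilon$.
We also use a second moment, together with weak auxiliary Gaussian observations, a device familiar from Bayesian inference \citep{barbier2019}.

\subsection{Contributions}

We prove the following results.
\begin{enumerate}
\item The sample complexity of Eq.~\eqref{eq:rel} on PSD matrices is $\Theta(\min\{d^{3/2}/\varepsilon,d^2\})$, with no logarithmic gap (Theorem~\ref{thm:norm}). Linear estimators need $\Omega(d^2)$ samples (Proposition~\ref{prop:linear}).
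\item We give a polynomial-time estimator for arbitrary square matrices. Its error depends only on the spectrum beyond index $\Theta(N/d)$ (Theorem~\ref{thm:upper}).
\item We prove an element-wise lower bound of the same form for every decay profile, with the same dependence on the failure probability (Theorem~\ref{thm:lower}). As a consequence, element-wise error $\varepsilon\,\tr(A)$ takes $\Theta(\min\{\varepsilon^{-2},\sqrt d/\varepsilon,d^2\})$ samples (Corollary~\ref{cor:trace}).
\end{enumerate}

\subsection{Notation and Preliminaries}

\paragraph{Notation}
We write $\norm{\cdot}$ for the Euclidean or Frobenius norm, $\norm{\cdot}_\op$ for the operator norm and $\norm{\cdot}_*$ for the nuclear norm.
The letters $c,C$ denote positive absolute constants that may change between occurrences.
The matrix $S=(A+A^\top)/2$ has the same diagonal and quadratic forms as $A$.
For a sequence $\lambda_1\ge\dots\ge\lambda_d\ge0$ and a real $k\ge0$, put
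\[
\tau_k(\lambda)=\Big(\sum_{i>k}\lambda_i^2\Big)^{1/2},
\]
and let $\tau_k(A)$ be this quantity for the singular values of $S$.
The $i$-th eigenvalue of a PSD matrix is at most $\tr(A)/i$, so
\begin{equation}\label{eq:tail}
\tau_k(A)^2\le\tr(A)^2/\max\{1,k\}\qquad\text{if }A\succeq0 .
\end{equation}
An \emph{$r$-frame} is a matrix $X\in\RR^{d\times r}$ with $X^\top X=I_r$. ``Uniform'' refers to the rotation invariant law.

\paragraph{Estimators and divergence}
An \emph{estimator} is any measurable, possibly randomized, function of $\cD$.
The \emph{sample complexity} of a guarantee on a class of matrices is the least $N$ for which some estimator meets the guarantee with probability at least $3/4$ on each matrix of the class.
For the Kullback--Leibler divergence, we use the chain rule, data processing, and joint lower semicontinuity under weak convergence \citep{dupuis1997}. Data processing gives, for every event $\cE$,
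\begin{equation}\label{eq:fano}
\KL(\PP_1\|\PP_0)\ge\PP_1(\cE)\log\frac1{\PP_0(\cE)}-\log2 .
\end{equation}

\section{Optimal Diagonal Estimation from Gaussian Quadratic Forms}

\subsection{Algorithm Description}

We first turn pairs of quadratic forms into bilinear forms. Let $n=\lfloor N/4\rfloor$, and for $j\le2n$ set
\begin{equation}\label{eq:pair}
a_j=\frac{u^{(2j-1)}+u^{(2j)}}{\sqrt2},\qquad b_j=\frac{u^{(2j-1)}-u^{(2j)}}{\sqrt2},\qquad z_j=\frac{y_{2j-1}-y_{2j}}2=a_j^\top Sb_j .
\end{equation}
All the $a_j$ and $b_j$ are independent standard Gaussian vectors.

\begin{lemma}\label{lem:mc}
For $E\in\RR^{d\times d}$ and independent $a,b\sim\cN(0,I_d)$, the $p$-th entry of $(a^\top Eb)\,a\odot b$ has mean $E_{p,p}$ and second moment at most $9\norm E^2$.
\end{lemma}
\begin{proof}
Odd moments vanish. Hence the mean is $E_{p,p}$, and the second moment is $\sum_{i,k}E_{i,k}^2\,\EE[a_i^2a_p^2]\,\EE[b_k^2b_p^2]$. Each expectation in this sum is at most $3$.
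\end{proof}

Algorithm~\ref{alg:main} spends half of the data on an approximation $\widehat S$ of $S$. It uses the other half to apply Lemma~\ref{lem:mc} to $S-\widehat S$. The fit is a semidefinite program and requires no knowledge of the spectrum.

\begin{algorithm}[ht]
\caption{Diagonal Estimation by Fitting and Correcting}\label{alg:main}
\begin{algorithmic}[1]
\STATE {\bf Input:} data $\cD$ and failure probability $\delta$.
\STATE Form the triples in Eq.~\eqref{eq:pair}. Set $\eta=11\sqrt{d/n}$, $T=\lceil32\log(2/\delta)\rceil$ and $m=\lfloor n/T\rfloor$.
\STATE If $n<d$, set $\widehat S=0$. Otherwise take $\widehat S\in\argmin_{H=H^\top}\ \frac1n\sum_{j=1}^n|z_j-a_j^\top Hb_j|+\eta\norm H_*$.
\STATE Take disjoint sets $J_1,\dots,J_T\subset\{n+1,\dots,2n\}$ of size $m$, and compute
\[
g^{(t)}=\diag(\widehat S)+\frac1m\sum_{j\in J_t}\big(z_j-a_j^\top\widehat Sb_j\big)\,a_j\odot b_j .
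\]
\STATE {\bf Output:} the entrywise median $g$ of $g^{(1)},\dots,g^{(T)}$.
\end{algorithmic}
\end{algorithm}

\subsection{Sample Complexity}

Our upper bound covers both the element-wise and the norm-wise error.

\begin{theorem}\label{thm:upper}
Let $8e^{-d/2}\le\delta\le1/4$ and $N\ge C\log(1/\delta)$. For every $A\in\RR^{d\times d}$ and every $\cI\subset\{1,\dots,d\}$, the output of Algorithm~\ref{alg:main} satisfies, with probability at least $1-\delta$,
\[
\sum_{p\in\cI}(g_p-A_{p,p})^2\le C\,|\cI|\,\frac{\log(1/\delta)}N\,\tau_{cN/d}(A)^2 .
\]
\end{theorem}

In the element-wise bound of \citet[Theorem 3]{ye2025}, the last factor is of order $\tr(A)^2+\tau_0(A)^2$.
Theorem~\ref{thm:upper} removes the trace, and it removes one more eigenvalue for every $O(d)$ samples.
The next theorem shows that no estimator removes them faster.

\begin{theorem}\label{thm:lower}
Let $d\le N\le cd^2$, $e^{-2N/d}\le\delta\le1/4$ and $\lambda_1\ge\dots\ge\lambda_d\ge0$, and fix an index $p$.
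Suppose that an estimator satisfies $\PP\{|g_p-A_{p,p}|\le\varepsilon\}\ge1-\delta$ for every PSD matrix $A$ whose ordered eigenvalues obey $\lambda_i(A)\le\lambda_i$ for all $i$. Then
\[
\varepsilon^2\ge c\,\frac{\log(1/\delta)}N\,\tau_{18N/d}(\lambda)^2 .
\]
\end{theorem}

The two bounds differ only in the leading constant and in the constant multiplying $N/d$.
For example, if $\lambda_i=i^{-\alpha}$ with fixed $\alpha>1/2$, the optimal error in this range is $\Theta\big(d^{\alpha-1/2}N^{-\alpha}\sqrt{\log(1/\delta)}\big)$. For a flat spectrum, the Monte Carlo rate $N^{-1/2}$ cannot be improved.

\begin{corollary}\label{cor:trace}
For $0<\varepsilon\le1/2$, the sample complexity of $|g_p-A_{p,p}|\le\varepsilon\,\tr(A)$ on PSD matrices is $\Theta(\min\{\varepsilon^{-2},\sqrt d/\varepsilon,d^2\})$.
\end{corollary}

We now answer the question of the introduction.

\begin{theorem}\label{thm:norm}
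There is an absolute constant $\varepsilon_0>0$ such that, for all $d$ and $0<\varepsilon\le\varepsilon_0$, the sample complexity of Eq.~\eqref{eq:rel} on PSD matrices is
\[
\Theta\Big(\min\Big\{\frac{d^{3/2}}\varepsilon,\ d^2\Big\}\Big).
\]
\end{theorem}

\citet{ye2025} measure the squared error, so their norm-wise $\varepsilon$ is our $\varepsilon^2$.
The hard instances in Theorem~\ref{thm:norm} are orthogonal projections of a fixed rank. Thus knowing the spectrum does not lower the worst-case cost.

Nonlinearity is necessary for the gain. Call an estimator \emph{linear} if it is an affine function of $y_1,\dots,y_N$ whose coefficients depend arbitrarily on the query vectors. Eq.~\eqref{eq:yc}, its versions with a baseline, and ridge regression with a fixed penalty are all linear.

\begin{proposition}\label{prop:linear}
Let $d\ge2$ and $\varepsilon\le\varepsilon_0$. A linear estimator that satisfies Eq.~\eqref{eq:rel} with probability at least $3/4$ on every PSD matrix of rank one has $N\ge(d^2+d-2)/8$.
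\end{proposition}

\section{Sample Complexity Analysis}

We analyze Algorithm~\ref{alg:main} first. We then bound the information that the data carry about a random projection, and derive both lower bounds from it.

\subsection{Error of Estimation}

Put $\cL(H)=\frac1n\sum_{j\le n}|a_j^\top Hb_j|$.

\begin{lemma}\label{lem:rsc}
If $n\ge d$, then with probability at least $1-3e^{-d/2}$, every symmetric $H$ satisfies $\frac2\pi\norm H\le\cL(H)+\eta\norm H_*$.
\end{lemma}
\begin{proof}
Diagonalizing $H$ and applying Jensen's inequality gives $\EE\norm{Hb_1}\ge\sqrt{2/\pi}\,\norm H$. Hence $\EE\cL(H)\ge\frac2\pi\norm H$, and it suffices to show that
\[
\Phi:=\sup_{\norm H_*\le1}\big(\EE\cL(H)-\cL(H)\big)\le\eta .
\]
Let $G_a,G_b\in\RR^{d\times n}$ have columns $a_j,b_j$. Symmetrization, the contraction principle \citep{ledoux1991} and Lemma~\ref{lem:gauss}(b) give
\[
\EE\Phi\le\frac2n\,\EE\norm{G_aG_b^\top}_\op\le\frac2n\Big(\sqrt d\,(\sqrt d+\sqrt n)+\sqrt{dn}\Big)\le6\sqrt{d/n}.
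\]
By Cauchy--Schwarz, $\Phi$ is $\norm{G_b}_\op/n$-Lipschitz in $G_a$, and the same holds with the roles exchanged. So $\EE[\Phi\mid G_b]$ is $2/\sqrt n$-Lipschitz in $G_b$.
We now use Lemma~\ref{lem:gauss}(a) three times, each time excluding probability at most $e^{-d/2}$. This gives in turn $\EE[\Phi\mid G_b]\le8\sqrt{d/n}$, $\norm{G_b}_\op\le3\sqrt n$ and $\Phi\le\EE[\Phi\mid G_b]+3\sqrt{d/n}$.
\end{proof}

\begin{lemma}\label{lem:fit}
Let $k=\lfloor n/(10^4d)\rfloor$. With probability at least $1-4e^{-d/2}$, we have $\norm{\widehat S-S}\le20\,\tau_k(A)$.
\end{lemma}
\begin{proof}
The case $n<d$ is immediate, so let $n\ge d$. Let $S_k$ be a best symmetric approximation of $S$ of rank at most $k$, and let $\tau=\tau_k(A)=\norm{S-S_k}$.
If $\norm E=1$, then
\[
\EE e^{|a_1^\top Eb_1|/2}\le2\,\EE e^{\norm{Eb_1}^2/8}\le2(3/4)^{-1/2}<e .
\]
By Markov's inequality, $\cL(S-S_k)\le3\tau$ with probability at least $1-e^{-n/2}$. Assume this event and that of Lemma~\ref{lem:rsc}.

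Write $H=\widehat S-S_k=H_1+H_2$, where $H_2=QHQ$ and $Q$ projects onto the kernel of $S_k$.
Then $H_1$ has rank at most $2k$, $\norm{H_1}\le\norm H$, and $\norm{\widehat S}_*\ge\norm{S_k}_*+\norm{H_2}_*-\norm{H_1}_*$.
Comparing the objective at $\widehat S$ and at $S_k$ gives
\[
\cL(H)\le\cL(\widehat S-S)+\cL(S-S_k)\le6\tau+\eta\big(\norm{H_1}_*-\norm{H_2}_*\big).
\]
Therefore $\frac2\pi\norm H\le6\tau+2\eta\norm{H_1}_*\le6\tau+2\eta\sqrt{2k}\,\norm H$.
Since $2\eta\sqrt{2k}\le1/\pi$, we get $\norm H\le6\pi\tau$ and $\norm{\widehat S-S}\le(6\pi+1)\tau$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Condition on $\widehat S$ and put $\rho^2=72|\cI|\,\norm{S-\widehat S}^2/m$. Call $t$ good if $\sum_{p\in\cI}(g^{(t)}_p-A_{p,p})^2\le\rho^2$.
By Lemma~\ref{lem:mc} and Markov's inequality, each $t$ is good with probability at least $7/8$, independently of the others.
By Hoeffding's inequality, at least $3T/4$ of them are good, except with probability $e^{-T/32}\le\delta/2$.

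For each $p$, at least $T/2$ values of $t$ satisfy $|g_p^{(t)}-A_{p,p}|\ge|g_p-A_{p,p}|$, and at least $T/4$ of these are good.
Summing over $p\in\cI$ and good $t$ gives $\sum_{p\in\cI}(g_p-A_{p,p})^2\le4\rho^2$.
The theorem follows from Lemma~\ref{lem:fit} and $m\ge cN/\log(1/\delta)$.
\end{proof}

\subsection{Information about a Random Projection}\label{sec:info}

Throughout this subsection, we assume that
\begin{equation}\label{eq:regime}
r\text{ is even},\qquad2\le r\le d/4,\qquad N\le dr/16 .
\end{equation}
Let $X$ be a uniform $r$-frame, and let $\cD$ be the data \eqref{eq:data} for the matrix $XX^\top$.
For a random vector $W$ and a law $\nu$, define
\[
\mathsf K(W;\nu)=\KL\big(\mathrm{Law}(\cD,W)\,\big\|\,\mathrm{Law}(\cD)\otimes\nu\big).
\]
We think of $W$ as a weak hint about $X$. If $\mathsf K(W;\nu)$ is small, then the data cannot tell the hint from independent noise.

The second moment bound that we obtain for the data is $2^{r^2/2}$, which is too large to use directly.
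However, the same bound holds after many hints are appended, and its logarithm can be divided among them.
The computation rests on two lemmas, which are proved in Appendix~\ref{app:det}.

\begin{lemma}\label{lem:molien}
Let $K\in\RR^{r\times r}$ with $\norm K_\op<1$. If $O$ is a uniform orthogonal matrix and $w$ is a uniform unit vector in $\RR^r$, then
\[
\EE\det(I-KO)^{-1}=\EE\big(1-\norm{Kw}^2\big)^{-1}\le\det(I-K^\top K)^{-1/r}.
\]
\end{lemma}

\begin{lemma}\label{lem:wilks}
If $X,X'$ are independent uniform $r$-frames and $M=X^\top X'$, then $\EE\det(I-M^\top M)^{-d/8}\le2^{r^2/2}$.
\end{lemma}

\begin{lemma}\label{lem:key}
Given $X$, draw $W=(W_1,\dots,W_m)$ independently of the queries, with density $\psi_X$ with respect to $\nu^{\otimes m}$. Suppose that all frames $X,X'$ satisfy
\begin{equation}\label{eq:overlap}
\int\psi_X\psi_{X'}\,\mathrm d\nu^{\otimes m}\le\exp\Big(\frac d{16}\norm{X^\top X'}^2\Big).
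\end{equation}
Then $\sum_{i=1}^m\mathsf K(W_i;\nu)\le r^2/2$.
\end{lemma}
\begin{proof}
We first smooth the responses. Fix $0<\rho<1$ and set
\[
x_j=\rho\,(XO_j)^\top u^{(j)}+\sqrt{1-\rho^2}\,\zeta_j ,
\]
where the $O_j$ are independent uniform $r\times r$ orthogonal matrices and the $\zeta_j\sim\cN(0,I_r)$ are independent. Let $\cD_\rho=(u^{(j)},x_j)_{j\le N}$ and $\gamma=\cN(0,I_{d+r})$.
Given $Y=XO_j$, the pair $(u^{(j)},x_j)$ is centered Gaussian with covariance $I+F$, where
\[
F=\rho\begin{pmatrix}0&Y\\Y^\top&0\end{pmatrix}.
\]
For two such laws, a Gaussian integral shows that the inner product of their densities in $L^2(\gamma)$ equals
\[
\det\Big((I+F)\big[(I+F)^{-1}+(I+F')^{-1}-I\big](I+F')\Big)^{-1/2}=\det(I-FF')^{-1/2}=\det(I-\rho^2Y^\top Y')^{-1}.
\]
The integral converges because $\norm F_\op,\norm{F'}_\op<1$.

Let $f_X$ be the density of $(u^{(j)},x_j)$ given $X$ alone, and let $M=X^\top X'$. Averaging over the two orthogonal matrices and using Lemma~\ref{lem:molien},
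\[
\int f_Xf_{X'}\,\mathrm d\gamma=\EE_O\det(I-\rho^2MO)^{-1}\le\det(I-M^\top M)^{-1/r}.
\]
Let $f$ be the density of $(\cD_\rho,W)$ with respect to $\QQ=\gamma^{\otimes N}\otimes\nu^{\otimes m}$.
Since $e^{\norm M^2}\le\det(I-M^\top M)^{-1}$, Eqs.~\eqref{eq:regime} and \eqref{eq:overlap} and Lemma~\ref{lem:wilks} give
\[
\int f^2\,\mathrm d\QQ\le\EE\det(I-M^\top M)^{-N/r-d/16}\le2^{r^2/2}.
\]
Now apply Jensen's inequality, the chain rule, and the superadditivity of divergence from a product measure:
\[
\frac{r^2}2\ge\KL\big(\mathrm{Law}(\cD_\rho,W)\,\|\,\QQ\big)\ge\EE\,\KL\big(\mathrm{Law}(W\mid\cD_\rho)\,\|\,\nu^{\otimes m}\big)\ge\sum_{i=1}^m\KL\big(\mathrm{Law}(\cD_\rho,W_i)\,\|\,\mathrm{Law}(\cD_\rho)\otimes\nu\big).
\]
Replacing each $x_j$ by $\norm{x_j}^2$ does not increase the last sum. As $\rho\to1$, we have $\norm{x_j}^2\to y_j$ almost surely, and lower semicontinuity finishes the proof.
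\end{proof}

We use two kinds of hints, a vector for the element-wise bound and a matrix for the norm-wise bound.
Let $\nu_{\rm sym}$ be the law of $(G+G^\top)/2$, where $G$ is a $d\times d$ standard Gaussian matrix. This is the standard Gaussian law on symmetric matrices with the Frobenius inner product.

\begin{lemma}\label{lem:hints}
Let $\zeta\sim\cN(0,I_d)$, let $w$ be a uniform unit vector in $\RR^r$, and let $Z\sim\nu_{\rm sym}$. Take these independent of each other and of $(X,\cD)$.
\begin{enumerate}
\item[(a)] If $0\le h\le\sqrt{dr/24}$ and $v=\sqrt h\,Xw+\zeta$, then $\mathsf K(v;\cN(0,I_d))\le24h^2/d$.
\item[(b)] If $0<\theta\le1/4$ and $B=\theta\sqrt d\,XX^\top+Z$, then $\mathsf K(B;\nu_{\rm sym})\le16\theta^2r^2$.
\end{enumerate}
\end{lemma}
\begin{proof}
The densities of the shifts of a standard Gaussian law by $s$ and $s'$ have inner product $e^{\dotprod{s,s'}}$.

(a) We may assume $h>0$. Take $\ell=\lfloor dr/(24h^2)\rfloor$ matrices $\sqrt h\,XO_t+G_t$, with independent uniform orthogonal $O_t$ and standard Gaussian $G_t\in\RR^{d\times r}$. Let $W_1,\dots,W_m$ be all their columns.
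Then $m=r\ell\ge dr^2/(48h^2)$, and each $(X,W_i)$ has the law of $(X,v)$.
By Lemma~\ref{lem:haar}, the left side of Eq.~\eqref{eq:overlap} is
\[
\big(\EE e^{h\,\tr(MO)}\big)^\ell\le\exp\Big(\frac{3\ell h^2}{2r}\norm M^2\Big)\le\exp\Big(\frac d{16}\norm M^2\Big).
\]
Lemma~\ref{lem:key} bounds the divergence by $r^2/(2m)\le24h^2/d$.

(b) Take $m=\lfloor1/(16\theta^2)\rfloor\ge1/(32\theta^2)$ copies of $B$ that are independent given $X$. The left side of Eq.~\eqref{eq:overlap} is $\exp(m\theta^2d\norm M^2)$, so Lemma~\ref{lem:key} gives the bound $r^2/(2m)\le16\theta^2r^2$.
\end{proof}

\subsection{Element-wise Lower Bound}

We rotate the vector hint onto the $p$-th axis. This raises the $p$-th diagonal entry of the projection but hardly changes the law of the data.
With $X,v$ as in Lemma~\ref{lem:hints}(a), let $R$ be uniform among the orthogonal matrices with $Rv=\norm v\,e_p$. Let $\pi_h$ be the law of $P=RXX^\top R^\top$, and let $\QQ_h$ be the law of the data for a matrix drawn from $\pi_h$. Note that $\pi_0$ is the uniform law on projections of rank $r$.

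\begin{lemma}\label{lem:tilt}
Assume Eq.~\eqref{eq:regime}, and let $0\le h\le\sqrt{dr/24}$ and $P\sim\pi_h$. Then
\[
\KL(\QQ_h\|\QQ_0)\le\frac{24h^2}d,\qquad\frac h{2d}\le\EE P_{p,p}-\frac rd\le\frac hd,\qquad\Var(P_{p,p})\le\frac{2r+4h}{d^2}.
\]
Moreover, the matrix $P^-$ obtained by deleting row and column $p$ satisfies $P^-\preceq\Pi$, where $\Pi$ is a function of $P$ and is a uniform projection of rank $r$ in $\RR^{d-1}$.
\end{lemma}
\begin{proof}
Consider the randomized map $(\cD,v)\mapsto(Ru^{(j)},y_j)_{j\le N}$, which does not depend on $h$.
The rotated queries are standard Gaussian and independent of $P$, and the $y_j$ are their quadratic forms under $P$. So the image has law $\QQ_h$.
For $h=0$, the input has law $\mathrm{Law}(\cD)\otimes\cN(0,I_d)$. The first claim now follows from Lemma~\ref{lem:hints}(a).

Next, $P_{p,p}=\norm{X^\top v}^2/\norm v^2$. The numerator is a noncentral $\chi^2_r$ variable with parameter $h$, and $\norm v^2-\norm{X^\top v}^2$ is an independent $\chi^2_{d-r}$ variable.
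Thus $P_{p,p}$ is a mixture of $\mathrm{Beta}(r/2+\kappa,(d-r)/2)$ laws over $\kappa\sim\mathrm{Poisson}(h/2)$. We have
\[
\EE[P_{p,p}\mid\kappa]=\frac rd+\Big(1-\frac rd\Big)\frac{2\kappa}{d+2\kappa},\qquad\EE\frac{2\kappa}{d+2\kappa}=\EE\frac h{d+2+2\kappa}\in\Big[\frac h{d+2+h},\frac hd\Big].
\]
The bounds on the mean follow because $r\le d/4$ and $2+h\le d/2$.
The conditional variance is at most $(2r+4\kappa)/d^2$, and the conditional mean is $2/d$-Lipschitz in $\kappa$. These contribute at most $(2r+2h)/d^2$ and $2h/d^2$ to the variance.

Finally, $P_{p,p}<1$ almost surely, so $P^-$ has rank $r$. It is dominated by the projection $\Pi$ onto its range. This range is uniform, since $\pi_h$ is invariant under the orthogonal maps that fix $e_p$.
\end{proof}

To obtain an arbitrary decay profile, we add independent projections and tilt each in proportion to its weight.

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
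Set $L=\log(1/\delta)$, $r=2\lceil8N/d\rceil$ and $J=\lfloor d/r\rfloor$. Then $\log4\le L\le r\le18N/d$.
By choosing the constant in $d\le N\le cd^2$ small, we may assume that $r/d$ and $1/d$ are below any given absolute constant. In particular Eq.~\eqref{eq:regime} holds.

For $j\le J$, put $\mu_j=\lambda_{jr}/38$. By monotonicity,
\begin{equation}\label{eq:mu}
38^2\,r\norm\mu^2\ge\sum_{i\ge r}\lambda_i^2\ge\tau_{18N/d}(\lambda)^2 ,
\end{equation}
so we may assume $\mu\ne0$. Define
\[
h_j=\frac{\sqrt{dL}}{20}\cdot\frac{\mu_j}{\norm\mu},\qquad m_0=\frac rd\sum_j\mu_j,\qquad\Delta=\sum_j\frac{\mu_jh_j}{2d}=\frac{\norm\mu}{40}\sqrt{\frac Ld}.
\]
Then $h_j^2\le dr/24$. Let $A=\sum_{j\le J}\mu_jP_j$ with independent $P_j$, where $P_j\sim\pi_0$ under $\PP_0$ and $P_j\sim\pi_{h_j}$ under $\PP_1$.

\emph{Step 1: the data laws are close.}
Reveal the quadratic forms of every $P_j$ separately. Given the queries, these $J$ response vectors are independent. By the chain rule, data processing and Lemma~\ref{lem:tilt}, the laws of the data for $A$ have divergence at most
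\begin{equation}\label{eq:klsum}
\sum_j24h_j^2/d=0.06\,L .
\end{equation}

\emph{Step 2: $A$ lies in the class.}
Let $\Pi_j\succeq P_j^-$ be as in Lemma~\ref{lem:tilt}. For a unit vector $x$, Lemma~\ref{lem:beta} gives $\EE\exp(\frac{d-1}4\sum_jx^\top\Pi_jx)\le2^{d/2}$.
A union bound over a $1/4$-net of size at most $9^d$ shows that $\norm{\sum_j\Pi_j}_\op\le32$, except with probability $9^d2^{d/2}e^{-4(d-1)}\le e^{-d}$.

Let $s=\sum_j(P_j)_{p,p}$. Under $\PP_0$, we have $\EE e^{ds/4}\le2^{d/2}$, so $\PP_0\{s>6\}\le e^{-d}$.
Under $\PP_1$, the bound $\sum_jh_j\le\sqrt{JdL}/20\le d$ shows that $s$ has mean at most $2$ and variance at most $6/d$. So $\PP_1\{s>6\}\le1/d$.

Outside these events, $\norm{\sum_jP_j}_\op\le\norm{\sum_jP_j^-}_\op+s\le38$.
The first $j-1$ terms of $A$ have total rank at most $(j-1)r$, and the sum of the others has operator norm at most $38\mu_j$.
Hence $\lambda_i(A)\le\lambda_{jr}\le\lambda_i$ for $(j-1)r<i\le jr$, and $\lambda_i(A)=0$ for $i>Jr$.

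\emph{Step 3: the diagonal entries are separated.}
Under $\PP_1$, Lemma~\ref{lem:tilt} gives $\EE A_{p,p}\ge m_0+\Delta$ and
\[
\frac{\Var(A_{p,p})}{\Delta^2}\le\frac{1600\,(2r+\sqrt{dL}/5)}{dL}\le\frac{3200\,r}d+\frac{320}{\sqrt d}.
\]
So $\PP_1\{A_{p,p}\ge m_0+3\Delta/4\}\ge0.99$.
Under $\PP_0$, take $t=\sqrt{L/r}/(4\norm\mu)$, so that $t\mu_j\le1/4$. Lemma~\ref{lem:beta} and Markov's inequality give
\[
\PP_0\{A_{p,p}\ge m_0+\Delta/4\}\le\exp\Big(2t^2r\norm\mu^2-\frac{td\Delta}4\Big)=\exp\Big(\frac L8-\frac L{640}\sqrt{\frac dr}\Big)\le\delta^4 .
\]

\emph{Step 4: conclusion.}
Suppose that $\varepsilon\le\Delta/4$, and let $\cE=\{g_p\ge m_0+\Delta/2\}$. Since $e^{-d}\le\delta^4$,
\[
\PP_0(\cE)\le\delta+3\delta^4\le1.1\,\delta,\qquad\PP_1(\cE)\ge1-\delta-0.01-e^{-d}-1/d\ge0.7 .
\]
By Eq.~\eqref{eq:fano}, the divergence of the data laws is at least $0.7L-0.77$. This contradicts Eq.~\eqref{eq:klsum} because $L\ge\log4$.
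Hence $\varepsilon>\Delta/4$, and the theorem follows from Eq.~\eqref{eq:mu} and $rd\le18N$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:trace}]
When $N=d(d+1)/2$, the matrices $u^{(j)}[u^{(j)}]^\top$ almost surely form a basis of the symmetric matrices, and $S$ is recovered exactly. This also covers bounded $d$.
Otherwise, Theorem~\ref{thm:upper} and Eq.~\eqref{eq:tail} give error $C\,\tr(A)\min\{N^{-1/2},\sqrt d/N\}$. This proves the upper bound.

For the lower bound, at least one sample is needed to tell $0$ from $e_pe_p^\top$. Extra samples can be ignored, so at the cost of a constant factor we may assume that $N$ exceeds a large constant. We may also assume $N\le cd^2$.
Restrict to matrices supported on $d'=\min\{d,N\}$ coordinates that include $p$. The remaining query coordinates are then independent randomness.
Apply Theorem~\ref{thm:lower} in dimension $d'$, with $k=\lceil18N/d'\rceil$, $\lambda_i=1/(2k)$ for $i\le2k$, and $\lambda_i=0$ otherwise.
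Every matrix in this class has trace at most one, so $\varepsilon\ge c/\sqrt{kN}\ge c\sqrt{d'}/N$.
\end{proof}

\subsection{Norm-wise Lower Bound}

Here many diagonal entries must be uncertain at the same time. We achieve this by rotating into the eigenbasis of the matrix hint. The next lemma controls the size of the resulting diagonal.

\begin{lemma}\label{lem:bingham}
Let $P$ have density proportional to $\exp(\sum_k\beta_kP_{k,k})$ with respect to the uniform law on projections of rank $r\ge1$. If $|\beta_i-\beta_k|\le\Gamma\le d/4$ for all $i,k$, then for each $i$,
\[
\sigma:=\Big(\EE\big(P_{i,i}-r/d\big)^2\Big)^{1/2}\le\frac{6\sqrt r}d+\frac{4\Gamma r}{d^2}.
\]
\end{lemma}
\begin{proof}
Put $\xi=P_{i,i}-r/d$. Under rotation in the coordinate plane $(i,k)$, the entries $P_{i,i}$, $P_{k,k}$ and $P_{i,k}$ have derivatives $2P_{i,k}$, $-2P_{i,k}$ and $P_{k,k}-P_{i,i}$.
The uniform law is invariant, so the derivative of $\xi P_{i,k}\exp(\sum_l\beta_lP_{l,l})$ integrates to zero. That is,
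\[
\EE\big[2P_{i,k}^2+\xi(P_{k,k}-P_{i,i})+2(\beta_i-\beta_k)\,\xi P_{i,k}^2\big]=0 .
\]
Sum over $k\ne i$, and use $\sum_k(P_{k,k}-P_{i,i})=-d\xi$ and $\sum_kP_{i,k}^2=P_{i,i}=r/d+\xi$. This gives
\[
d\sigma^2\le2\,\EE P_{i,i}+2\Gamma\,\EE\big[|\xi|P_{i,i}\big]\le\frac{2r}d+2\sigma+\frac{2\Gamma r\sigma}d+2\Gamma\sigma^2 .
\]
Since $2\Gamma\le d/2$, we get $\sigma^2\le4r/d^2+\sigma(4/d+4\Gamma r/d^2)$. Hence $\sigma\le2\sqrt r/d+4/d+4\Gamma r/d^2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:norm}]
For the upper bound, use Theorem~\ref{thm:upper} with $|\cI|=d$, Eq.~\eqref{eq:tail} and Cauchy--Schwarz:
\[
\norm{g-\diag(A)}^2\le C\,\frac dN\cdot\frac dN\,\tr(A)^2\le C\,\frac{d^3}{N^2}\,\norm{\diag(A)}^2 .
\]
Exact recovery gives the bound $d^2$ and covers bounded $d$.

For the lower bound, let $\varepsilon\le1/7200$. At least one sample is always needed, so we may assume that $d$ exceeds a large constant. Set
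\[
c_1=(48\cdot301)^{-2},\qquad c_2=\frac{\sqrt{c_1}}6,\qquad\theta=\max\Big\{24\varepsilon,\frac2{c_2\sqrt d}\Big\}\le\frac1{300}.
\]
Let $r$ be the largest even integer not exceeding $c_2\sqrt d/\theta$. Then $c_2\sqrt d/(2\theta)\le r\le d/4$ and $\theta^2r\ge1$.
It suffices to prove that $N>dr/16$. Suppose instead that an estimator succeeds with $N\le dr/16$.

Let $X$ and $\cD$ be as in Section~\ref{sec:info}. Under $\PP_1$, let $B$ be the hint of Lemma~\ref{lem:hints}(b). Under $\PP_0$, let $B\sim\nu_{\rm sym}$ be independent of $(X,\cD)$.
We use the estimator to test these hypotheses from $(\cD,B)$.
Choose an orthogonal $R$ such that $RBR^\top$ is diagonal, with the eigenvalues $\omega\in\RR^d$ listed in uniformly random order.
Run the estimator on $(Ru^{(j)},y_j)_{j\le N}$, and let $x$ be its output $g$ minus the mean of the entries of $g$. Define
\[
\cE=\Big\{\norm\omega_\infty\le3\sqrt d,\quad\norm x\le\frac{301\,\theta r}{\sqrt d},\quad\dotprod{x,\omega}\ge\frac{\theta r\sqrt d}4\Big\}.
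\]

\emph{Step 1: $\cE$ is unlikely under $\PP_0$.}
Given $(B,R)$, the rotated data have the same law as $\cD$, because the laws of $X$ and of the queries are rotation invariant.
So $x$ is independent of $\omega$. Condition on $x$ and on the unordered eigenvalues. Lemma~\ref{lem:perm} then gives
\[
\PP_0(\cE)\le\exp\Big(-\frac{\theta^2r^2d/16}{16\cdot9\cdot301^2\,\theta^2r^2}\Big)=e^{-c_1d}.
\]

\emph{Step 2: $\cE$ is likely under $\PP_1$.}
Put $A=RXX^\top R^\top$ and $\xi=\diag(A)-\frac rd\bm1$. We use four events.
\begin{enumerate}
\item[(i)] The rotated queries are standard Gaussian and independent of $A$, and the $y_j$ are their quadratic forms under $A$. So Eq.~\eqref{eq:rel} holds with probability at least $3/4$.
\item[(ii)] By Lemma~\ref{lem:gauss}, $\norm Z_\op\le2.5\sqrt d$ except with probability $e^{-d/8}$. In that case $\norm\omega_\infty\le3\sqrt d$.
\item[(iii)] By Bayes' rule, given $(B,R)$ the projection $A$ has density proportional to $\exp(\theta\sqrt d\sum_k\omega_kA_{k,k})$. If $\norm\omega_\infty\le3\sqrt d$, then Lemma~\ref{lem:bingham} applies with $\Gamma=6\theta d$. Since $\sqrt r\le\theta r$, it gives $\EE[\norm\xi^2\mid B,R]\le900\,\theta^2r^2/d$. So $\norm\xi\le300\,\theta r/\sqrt d$ with conditional probability at least $0.99$.
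\item[(iv)] The variable $\dotprod{\xi,\omega}=\dotprod{XX^\top-\frac rdI,B}$ has mean $\theta\sqrt d\,r(1-r/d)$ and variance $r(1-r/d)$. By Chebyshev's inequality, it is at least $\theta r\sqrt d/2$ except with probability $16/(\theta^2rd)\le16/d$.
\end{enumerate}
All four hold together with probability at least $0.7$. When they do, $\norm{\diag(A)}\le r/\sqrt d+\norm\xi\le2r/\sqrt d$. Centering is a contraction, so
\[
\norm{x-\xi}\le\frac{2\varepsilon r}{\sqrt d}\le\frac{\theta r}{12\sqrt d}.
\]
As $\norm\omega\le3d$, we get $|\dotprod{x-\xi,\omega}|\le\theta r\sqrt d/4$, and $\cE$ occurs. Thus $\PP_1(\cE)\ge0.7$.

\emph{Step 3: conclusion.}
Eq.~\eqref{eq:fano} and Lemma~\ref{lem:hints}(b) give
\[
0.7\,c_1d-\log2\le16\,\theta^2r^2\le16\,c_2^2d=\tfrac49\,c_1d ,
\]
which is false for large $d$. Therefore $N>dr/16\ge c_2d^{3/2}/(32\theta)\ge c\min\{d^{3/2}/\varepsilon,d^2\}$.
\end{proof}

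\section{Conclusion}

Gaussian quadratic forms determine the diagonal of a PSD matrix to small constant relative error after $\Theta(d^{3/2})$ samples, although no linear estimator achieves this before order $d^2$.
For a single entry, $N$ samples eliminate the effect of $\Theta(N/d)$ eigenvalues, and the rest of the spectrum acts as unavoidable noise.
We have not optimized constants or run experiments. Algorithm~\ref{alg:main} stores a $d\times d$ matrix, and we do not know whether its rate can be reached with memory nearly linear in $d$.

\begin{thebibliography}{99}\small
\bibitem[Barbier et~al.(2019)]{barbier2019} J.~Barbier, F.~Krzakala, N.~Macris, L.~Miolane and L.~Zdeborov\'a. Optimal errors and phase transitions in high-dimensional generalized linear models. \emph{Proc. Natl. Acad. Sci.}, 116, 2019.
\bibitem[Baston and Nakatsukasa(2022)]{baston2022} R.~A. Baston and Y.~Nakatsukasa. Stochastic diagonal estimation: probabilistic bounds and an improved algorithm. arXiv:2201.10684, 2022.
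\bibitem[Bekas et~al.(2007)]{bekas2007} C.~Bekas, E.~Kokiopoulou and Y.~Saad. An estimator for the diagonal of a matrix. \emph{Appl. Numer. Math.}, 57, 2007.
\bibitem[Cai et~al.(2016)]{cai2016} T.~T. Cai, T.~Liang and A.~Rakhlin. Geometric inference for general high-dimensional linear inverse problems. \emph{Ann. Statist.}, 44, 2016.
\bibitem[Cai and Zhang(2015)]{cai2015} T.~T. Cai and A.~Zhang. ROP: Matrix recovery via rank-one projections. \emph{Ann. Statist.}, 43, 2015.
\bibitem[Carbery and Wright(2001)]{carbery2001} A.~Carbery and J.~Wright. Distributional and $L^q$ norm inequalities for polynomials over convex bodies in $\RR^n$. \emph{Math. Res. Lett.}, 8, 2001.
\bibitem[Chen et~al.(2015)]{chen2015} Y.~Chen, Y.~Chi and A.~J. Goldsmith. Exact and stable covariance estimation from quadratic sampling via convex programming. \emph{IEEE Trans. Inform. Theory}, 61, 2015.
\bibitem[Dupuis and Ellis(1997)]{dupuis1997} P.~Dupuis and R.~S. Ellis. \emph{A Weak Convergence Approach to the Theory of Large Deviations}. Wiley, 1997.
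\bibitem[Griffiths(1969)]{griffiths1969} R.~C. Griffiths. The canonical correlation coefficients of bivariate gamma distributions. \emph{Ann. Math. Statist.}, 40, 1969.
\bibitem[Halko et~al.(2011)]{halko2011} N.~Halko, P.-G. Martinsson and J.~A. Tropp. Finding structure with randomness. \emph{SIAM Rev.}, 53, 2011.
\bibitem[Ledoux and Talagrand(1991)]{ledoux1991} M.~Ledoux and M.~Talagrand. \emph{Probability in Banach Spaces}. Springer, 1991.
\bibitem[Meyer et~al.(2021)]{meyer2021} R.~A. Meyer, C.~Musco, C.~Musco and D.~P. Woodruff. Hutch++: Optimal stochastic trace estimation. In \emph{SOSA}, 2021.
\bibitem[Mondelli and Montanari(2019)]{mondelli2019} M.~Mondelli and A.~Montanari. Fundamental limits of weak recovery with applications to phase retrieval. \emph{Found. Comput. Math.}, 19, 2019.
\bibitem[Muirhead(1982)]{muirhead1982} R.~J. Muirhead. \emph{Aspects of Multivariate Statistical Theory}. Wiley, 1982.
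\bibitem[Qiu et~al.(2026)]{qiu2026} J.~Qiu, Z.~Hong, R.~Xu and Y.~Shu. Revisiting zeroth-order Hessian approximation: A single-step policy optimization lens. arXiv:2605.30960, 2026.
\bibitem[Wimmer et~al.(2014)]{wimmer2014} K.~Wimmer, Y.~Wu and P.~Zhang. Optimal query complexity for estimating the trace of a matrix. arXiv:1405.7112, 2014.
\bibitem[Xu et~al.(2025)]{xu2025} Y.~Xu, A.~Maillard, L.~Zdeborov\'a and F.~Krzakala. Fundamental limits of matrix sensing: Exact asymptotics, universality, and applications. arXiv:2503.14121, 2025.
\bibitem[Ye and Chang(2025)]{ye2025} H.~Ye and X.~Chang. Stochastic diagonal estimation based on matrix quadratic form oracles. arXiv:2506.15360, 2025.
\bibitem[Zhang and Zhang(2014)]{zhang2014} C.-H. Zhang and S.~S. Zhang. Confidence intervals for low dimensional parameters in high dimensional linear models. \emph{J. R. Stat. Soc. B}, 76, 2014.
\end{thebibliography}

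\appendix

\section{Some Useful Lemmas}

The facts in this section are standard. We include short proofs of the last three to fix the constants.

\begin{lemma}[see {\citealp[Section 10]{halko2011}}]\label{lem:gauss}
Let $G\in\RR^{d\times n}$ be standard Gaussian.
(a) If $f$ is $\ell$-Lipschitz, then $\PP\{f(G)>\EE f(G)+\ell t\}\le e^{-t^2/2}$ for $t\ge0$.
(b) For a fixed matrix $M$, $\EE\norm{GM}_\op\le\sqrt d\,\norm M_\op+\norm M$. In particular, $\EE\norm G_\op\le\sqrt d+\sqrt n$.
\end{lemma}

\begin{lemma}\label{lem:haar}
If $O$ is a uniform $r\times r$ orthogonal matrix, then $\EE e^{\tr(KO)}\le\exp(3\norm K^2/(2r))$ for every $K$.
\end{lemma}
\begin{proof}
Write a standard Gaussian $r\times r$ matrix as $G=O(G^\top G)^{1/2}$, where the two factors are independent. Then $\EE[G\mid O]=(\EE s)O$, where $s$ is a uniformly chosen singular value of $G$.
We have $\EE s^2=r$ and $\EE s^4=r(2r+1)$, so H\"older's inequality gives $(\EE s)^2\ge(\EE s^2)^3/\EE s^4\ge r/3$.
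By Jensen's inequality, $\EE e^{\tr(KO)}\le\EE e^{\tr(KG)/\EE s}=\exp(\norm K^2/(2(\EE s)^2))$.
\end{proof}

\begin{lemma}\label{lem:beta}
Let $\Pi$ be a uniform projection of rank $r$ in $\RR^q$, let $x$ be a unit vector, and let $0\le t\le1/4$. Then $\EE e^{tq\,x^\top\Pi x}\le(1-2t)^{-r/2}\le e^{tr+2t^2r}$.
\end{lemma}
\begin{proof}
The product of $x^\top\Pi x$ and an independent $\chi^2_q$ variable has law $\chi^2_r$. Apply Jensen's inequality to the $\chi^2_q$ factor, which has mean $q$.
\end{proof}

\begin{lemma}\label{lem:perm}
Let $d\ge2$, let the entries of $x\in\RR^d$ sum to zero, and let $\omega$ be a uniformly random permutation of a fixed vector. Then $\PP\{\dotprod{x,\omega}\ge t\}\le\exp\big(-t^2/(16\norm x^2\norm\omega_\infty^2)\big)$ for $t>0$.
\end{lemma}
\begin{proof}
For a uniform matching $\mathcal M$ with $\lfloor d/2\rfloor$ pairs,
\[
\dotprod{x,\omega}=\frac{d-1}{2\lfloor d/2\rfloor}\,\EE_{\mathcal M}\sum_{\{i,k\}\in\mathcal M}(x_i-x_k)(\omega_i-\omega_k),
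\]
and the prefactor is at most one. Fix $\mathcal M$. Independent swaps within its pairs preserve the law of $\omega$ and give the summands independent random signs. The squares of the summands add up to at most $8\norm x^2\norm\omega_\infty^2$.
By Jensen's inequality, $\EE e^{s\dotprod{x,\omega}}\le\exp(4s^2\norm x^2\norm\omega_\infty^2)$. Now apply Markov's inequality and optimize over $s$.
\end{proof}

\section{Proof of Proposition~\ref{prop:linear}}

\begin{proof}
Let $H^\circ$ denote the traceless part of $H$. The traceless symmetric matrices form a space of dimension $q=(d^2+d-2)/2$, on which conjugation by orthogonal matrices acts irreducibly.
Let $\mathcal P$ be the projection of this space onto the span of the matrices $(u^{(j)}[u^{(j)}]^\top)^\circ$.
The operator $\EE\mathcal P$ is self-adjoint and commutes with the action, so it is a scalar, and this scalar is at most $N/q$.
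Put $E_p=(e_pe_p^\top)^\circ$, so that $\sum_p\norm{E_p}^2=d-1$. By Markov's inequality, with probability at least $1-2N/q$,
\begin{equation}\label{eq:lin}
\sum_p\norm{E_p-\mathcal PE_p}^2\ge(d-1)/2 .
\end{equation}

Fix such queries and any randomness of the estimator. Then $g_p=\alpha_p+\dotprod{M_p,A}$, where $M_p$ is a combination of the $u^{(j)}[u^{(j)}]^\top$.
Take $A=xx^\top$ with an independent $x\sim\cN(0,I_d)$, and let $f(x)=\norm{g-\diag(A)}^2$. By Eq.~\eqref{eq:lin},
\[
\EE f\ge\sum_p\Var\big(x^\top(M_p-e_pe_p^\top)x\big)=2\sum_p\norm{M_p-e_pe_p^\top}^2\ge2\sum_p\norm{M_p^\circ-E_p}^2\ge d/2 .
\]
For a polynomial of degree at most four in Gaussian variables, \citet{carbery2001} show that $\PP\{|f|\le t\,\EE|f|\}\le Ct^{1/4}$.
So $\PP\{f\le30\varepsilon^2d\}\le0.1$ if $\varepsilon_0$ is small enough.
Also $\EE\norm{\diag(A)}^2=3d$, so $\norm{\diag(A)}^2\le30d$ with probability at least $0.9$.
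Thus Eq.~\eqref{eq:rel} holds with probability at most $2N/q+0.2$, which forces $N\ge q/4$.
\end{proof}

\section{Proofs of Lemmas~\ref{lem:molien} and~\ref{lem:wilks}}\label{app:det}

The identity in Lemma~\ref{lem:molien} is a variant of Molien's formula. Its terms correspond to the canonical correlations of bivariate gamma laws studied by \citet{griffiths1969}. Lemma~\ref{lem:wilks} is a classical moment computation for Wilks' statistic \citep{muirhead1982}.

\begin{proof}[Proof of Lemma~\ref{lem:molien}]
Let $T_k$ be the map $f(x)\mapsto f(KOx)$ on homogeneous polynomials of degree $k$ in $r$ variables. Its trace is the complete symmetric polynomial of degree $k$ in the eigenvalues of $KO$. Hence $\det(I-KO)^{-1}=\sum_{k\ge0}\tr(T_k)$, and the series converges uniformly in $O$.

The averaged map is $(\EE T_k)f(x)=\norm x^k\,\EE f(Kw)$. It vanishes for odd $k$. For even $k$, its range lies in the span of $\norm x^k$, so its trace is $\EE\norm{Kw}^k$. Summing over $k$ proves the identity.

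For the inequality, let $Q=I-K^\top K$. Computing the volume of the ellipsoid $\{x:x^\top Qx\le1\}$ in polar coordinates gives $\EE(w^\top Qw)^{-r/2}=\det(Q)^{-1/2}$. Since $r\ge2$, Jensen's inequality gives $\EE(w^\top Qw)^{-1}\le\det(Q)^{-1/r}$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:wilks}]
By invariance, we may take $X$ to consist of the first $r$ coordinate vectors and $X'=G(G^\top G)^{-1/2}$, with $G\in\RR^{d\times r}$ standard Gaussian. Let $G_2$ consist of the last $d-r$ rows of $G$. Then
\[
\det(G_2^\top G_2)=\det(I-M^\top M)\,\det(G^\top G),
\]
and the two factors on the right are independent.
The Gram determinant of a standard Gaussian $q\times r$ matrix is a product of independent $\chi^2_{q-i+1}$ variables, $i=1,\dots,r$. Also $\EE(\chi^2_{2\alpha})^{-s}=2^{-s}\Gamma(\alpha-s)/\Gamma(\alpha)$ for $s<\alpha$.
Put $s=d/8$ and $\alpha_i=(d-r-i+1)/2\ge2s$. Because $r$ is even,
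\[
\EE\det(I-M^\top M)^{-s}=\prod_{i=1}^r\frac{\Gamma(\alpha_i-s)\,\Gamma(\alpha_i+r/2)}{\Gamma(\alpha_i)\,\Gamma(\alpha_i+r/2-s)}=\prod_{i=1}^r\prod_{l=0}^{r/2-1}\frac{\alpha_i+l}{\alpha_i+l-s}\le2^{r^2/2}.\qedhere
\]
\end{proof}

\end{document}
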